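\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tu}{\mathsf{u}}
\newcommand{\tv}{\mathsf{v}}
\newcommand{\ts}{\mathsf{s}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Fibonacci Barrier For Equivariant High Order Methods\\ To Refine The Singular Value Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Armentano and Yakoubsohn showed that an approximate singular value decomposition (SVD) can be refined at any order by matrix products and entrywise scalings. We determine the highest order that can be reached with $r$ rounds of products, a round being a batch of independent products. We consider schemes that commute with unitary changes of coordinates and with sign changes of the singular vectors. Sums, and scalings by smooth invariant coefficients, are free. For a matrix with distinct positive singular values, the optimal order is exactly the Fibonacci number $F_r$, provided the dimension $n$ is large in terms of $r$ and of the number of products. If the coefficients are fixed rational functions of the two singular values concerned, it suffices that $n>F_r$ and that the singular values be generic. The best possible gain per round is thus the golden ratio, and not the factor two allowed by the degree. The order $F_r$ is attained in every dimension by a new iteration with six products per round, for which we give an explicit convergence test. In the same model and in large dimension, we also show that the optimal order with $s$ nested diagonal Sylvester solves is $2^s$.
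\end{abstract}

\noindent\textbf{Key words.} singular value decomposition, iterative refinement, optimal order, lower bound

\noindent\textbf{MSC codes.} 65F15, 65Y20, 68Q17

\section{Introduction}

\subsection{Notations and main goal}

Let $M\in\C^{m\times n}$ with $m\geq n\geq 2$. We call $M$ \emph{regular} if its singular values satisfy $\sigma_1>\dots>\sigma_n>0$. The symbol $\|\cdot\|$ denotes the Frobenius norm, $\circ$ the entrywise product, and $e_j$ the $j$-th coordinate vector. The Fibonacci numbers are $F_1=F_2=1$, $F_{k}=F_{k-1}+F_{k-2}$, and $\phi=(1+\sqrt5)/2$. Arithmetic is exact throughout.

For $U\in\C^{m\times n}$, $V\in\C^{n\times n}$ and a real diagonal $n\times n$ matrix $\Sigma$, put
\[
\varepsilon(U,V,\Sigma)=\|MV-U\Sigma\|+\|U^*U-I\|+\|V^*V-I\|.
\]
The triplet is an SVD of $M$ if $\varepsilon=0$ and $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$. For bounded triplets with $\varepsilon$ small we also have $M^*U-V\Sigma=O(\varepsilon)$. A map $(U,V,\Sigma)\mapsto(U',V',\Sigma')$ \emph{has order $q$ at $M$} if
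\[
\varepsilon(U',V',\Sigma')=O\big(\varepsilon(U,V,\Sigma)^q\big)
\]
in a neighborhood of the SVDs of $M$.

For each $p\geq1$, Armentano and Yakoubsohn \cite{AY} construct a map $H_p$ of order $p+1$ that uses no matrix inversion. Its only expensive operations are matrix products. The rest consists of sums and of Sylvester equations with diagonal coefficients, which are solved by dividing entries by $\sigma_i\pm\sigma_j$. Since every order is now available, it is natural to ask how cheaply a given order can be had. We measure the cost by the number of \emph{rounds}, that is, of successive batches of independent matrix products. Our goal is to find the highest order that $r$ rounds allow.

A round at most doubles the degree of a matrix polynomial, so one may expect an order proportional to $2^r$. This is what happens in the orthonormalization step of $H_p$. That step has order $p+1$ and is a combination of the words $U(U^*U)^k$, $k\leq p$, so $r$ rounds give it the order $2^{r-1}$. We show that the SVD is strictly harder.

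\subsection{The class of methods}\label{sec-model}

An \emph{input} is a quadruplet $(M,U,V,\Sigma)$. Matrix indices are of three kinds: $\tu$ for the coordinates of $\C^m$, $\tv$ for those of $\C^n$, and $\ts$ for the labels of the singular values. So $M$, $U$, $V$, $\Sigma$ have the \emph{types} $(\tu,\tv)$, $(\tu,\ts)$, $(\tv,\ts)$, $(\ts,\ts)$. The coordinates and the signs of the singular vectors are arbitrary. This freedom is expressed by the action
\begin{equation}\label{action}
(M,U,V,\Sigma)\mapsto (T_\tu MT_\tv^*,\;T_\tu UT_\ts,\;T_\tv VT_\ts,\;\Sigma),
\end{equation}
where $T_\tu,T_\tv$ are unitary and $T_\ts$ is a \emph{sign matrix}, that is, a diagonal matrix with entries $\pm1$.

A \emph{weight} is a $C^\infty$ complex valued function of the input that is invariant under \eqref{action}. It need only be defined on an invariant open set containing the SVDs under consideration. The entries of $\Sigma$, the column norms of $MV$ and the diagonal entries of $U^*MV$ are weights. So are the exact singular values of a regular matrix. All weights are given for free.

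\begin{definition}\label{def-scheme}
A \emph{scheme} with $r$ rounds and $L\geq1$ products is a computation of the following form.
\begin{enumerate}
\item The \emph{basic matrices} of round $0$ are $M,U,V$, their adjoints, and the three identity matrices. There is one of each type.
\item A \emph{combination} at round $k$, of type $(\alpha,\beta)$, is a sum $\sum_B C_B\circ B$ over basic matrices $B$ of that type and of rounds at most $k$. Each $C_B$ is an array of weights. Its entry $(i,j)$ may depend on $i$ only if $\alpha=\ts$, and on $j$ only if $\beta=\ts$.
\item Round $k+1$ forms some products $AA'$ of combinations at round $k$, of types $(\alpha,\beta)$ and $(\beta,\gamma)$. These products and their adjoints are the basic matrices of round $k+1$. In all, $L$ products are formed.
\item The outputs $U',V',\Sigma'$ are combinations at round $r$ with the types of $U,V,\Sigma$, and $\Sigma'$ is real diagonal.
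\end{enumerate}
\end{definition}

By induction, every matrix $A$ of type $(\alpha,\beta)$ in a scheme is \emph{equivariant}: it becomes $T_\alpha AT_\beta^*$ under \eqref{action}. A scheme may be tailored to the dimensions and to the singular values, and it may reuse any earlier result. Several steps of an iteration, with or without memory, are counted as one scheme.

We call a scheme \emph{rational} if, at an SVD, the entries of each array are given by rational functions that do not depend on $i$, $j$ or $M$, as follows. In type $(\ts,\ts)$ they are $\chi(\sigma_i,\sigma_j)$ for $i\neq j$ and $\psi(\sigma_i)$ for $i=j$. In the other types they are a function of the singular value labelled by the index of kind $\ts$, or a constant if there is no such index. For $m=n$, the maps $H_p$, the map of Davies and Smith \cite{DS}, and all their compositions are rational schemes.

Finally, an operation $C\circ B$ of type $(\ts,\ts)$ is called a \emph{solve}, unless the off-diagonal entries of $C$ at the SVD have the form $a_ib_j$. The model case is the division by $\sigma_i\pm\sigma_j$. A scheme has at most $s$ \emph{nested solves} if every chain of matrix operations from the input to the output contains at most $s$ solves.

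\subsection{Construction of a method of order $F_r$}\label{sec-method}

A Newton step for the right singular vectors needs two rounds, even if $W=MV$ is updated along with $V$. One round forms the Gram matrices of $V$ and $W$, and the next applies the correction. We overlap these two rounds by expanding the correction in the \emph{previous} basis. The Gram matrices needed at the next step can then be updated in the same round as the basis.

Start from $V_{-1}=V_0=V$ and $W_{-1}=W_0=MV$, with $G_0=V_0^*V_0$ and $\Gamma_0=W_0^*W_0$. This takes two rounds. For $k\geq0$, put
\[
\mu_j=\frac{\|W_ke_j\|^2}{\|V_ke_j\|^2},\qquad \nu_i=\|V_{k-1}e_i\|^2,
\]
and let $X_k$ be the matrix with zero diagonal and
\begin{equation}\label{def-X}
(X_k)_{ij}=\frac{(\Gamma_k)_{ij}-\mu_j(G_k)_{ij}}{\nu_i(\mu_j-\mu_i)},\qquad i\neq j.
\end{equation}
Then set
\begin{equation}\label{iteration}
\begin{aligned}
V_{k+1}&=V_k+V_{k-1}X_k, &\qquad G_{k+1}&=V_k^*V_k+G_k^*X_k,\\
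W_{k+1}&=W_k+W_{k-1}X_k, & \Gamma_{k+1}&=W_k^*W_k+\Gamma_k^*X_k.
\end{aligned}
\end{equation}
The six products in \eqref{iteration} are independent, so they make up one round. An immediate induction gives
\begin{equation}\label{invariants}
W_k=MV_k,\qquad G_k=V_{k-1}^*V_k,\qquad \Gamma_k=W_{k-1}^*W_k.
\end{equation}
Let $\widehat U_k$ and $\widehat V_k$ be obtained by normalizing the columns of $W_k$ and $V_k$, and let $\widehat\Sigma_k=\diag(\sqrt{\mu_j})$. The map $(U,V,\Sigma)\mapsto(\widehat U_k,\widehat V_k,\widehat\Sigma_k)$ is a rational scheme with $k+2$ rounds.

\subsection{Main results}

The first theorem is the lower bound on the number of rounds.

\begin{theorem}\label{th-lower}
Let $r\geq2$. Suppose that a scheme with $r$ rounds and $L$ products has order $q$ at a regular matrix $M$. Then
\[
q\leq F_r
\]
in each of the following cases.
\begin{enumerate}
\item The dimension satisfies $n\geq\big((2L+1)(F_r+1)\big)^{6^r}$.
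\item The scheme is rational, $n>F_r$, and $(\sigma_1,\dots,\sigma_n)$ is not a zero of a certain nonzero polynomial that depends only on the scheme.
\end{enumerate}
\end{theorem}

Case 1 covers every regular matrix, however well separated its singular values are. It says that, for fixed $r$, beating $F_r$ takes a number of products that grows like a power of $n$. Some such condition is necessary, see section~\ref{sec-assumptions}. The second theorem shows that the bound is attained for every $r$.

\begin{theorem}\label{th-upper}
Let $M\in\C^{m\times n}$. Suppose that $V$ has unit columns and that $\Sigma=\diag(\tau_1,\dots,\tau_n)$ with
\[
g:=\min(\tau_1-\tau_2,\dots,\tau_{n-1}-\tau_n,\tau_n)>0.
\]
If
\begin{equation}\label{test}
\eta:=\frac{\|MV-U\Sigma\|+\|M^*U-V\Sigma\|}{g}\leq\frac1{25},
\end{equation}
then $M$ is regular and the iteration \eqref{iteration} is well defined. For each $k\geq0$ there is an SVD $(U_\star,V_\star,\Sigma_\star)$ of $M$ such that
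\[
\|\widehat U_k-U_\star\|,\ \|\widehat V_k-V_\star\|\leq\tfrac14(10\eta)^{F_{k+2}},\qquad
\max_j|(\widehat\Sigma_k)_{jj}-\sigma_j|\leq\tfrac g8(10\eta)^{2F_{k+2}}.
\]
In particular, for each $r\geq2$ there is a rational scheme with $r$ rounds that has order $F_r$ at every regular matrix.
\end{theorem}

The same technique gives the optimal order in terms of solves.

\begin{theorem}\label{th-solves}
Let $s\geq1$ and $L\geq1$. There is a number $n(L,s)$ such that, for $n\geq n(L,s)$, a scheme with $L$ products and at most $s$ nested solves has order at most $2^s$ at every regular matrix. The order $2^s$ is attained in every dimension with $4s+1$ products.
\end{theorem}

The lower bounds rest on one coefficient of the perturbation series. When the residual is supported on a path $x_0,\dots,x_d$, the exact singular vector contains the coefficient $\prod_{c<d}(\sigma_{x_d}-\sigma_{x_c})^{-1}$, which couples every index to the last one. A scheme can only couple the two ends of a piece of the path that it has already multiplied out. Cut the path at its golden section. Then the longer piece must be ready one round before the whole, or else the shorter piece must be ready two rounds before. The main work is to show that cancellations between different bracketings cannot avoid this alternative.

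\subsection{Arithmetic complexity}

The map $H_p$ contains $p$ nested solves, with at least one round between two consecutive ones. As written, it therefore takes at least $p+2$ rounds. The Newton iteration described above takes $2s+1$ rounds for the order $2^s$. Table~\ref{table} compares them with the optimum.

\begin{table}[h]
\[
\begin{array}{|l|c|c|c|c|c|c|c|c|}
\hline
\text{order}&2&3&5&8&13&21&34&q\to\infty\\ \hline
H_{q-1}\text{ as written, at least}&3&4&6&9&14&22&35&q+1\\ \hline
\text{Newton iteration}&3&5&7&7&9&11&13&\sim2\log_2q\\ \hline
\text{iteration \eqref{iteration}, optimal}&3&4&5&6&7&8&9&\sim\log_\phi q\approx1.44\log_2q\\ \hline
\end{array}
\]
\caption{Number of rounds needed to reach a given order.}\label{table}
\end{table}

For $r\geq3$, our scheme with $r$ rounds uses $6r-13$ products and $O(rmn)$ further operations. Every nonempty round contains a product, so in the situations of Theorem~\ref{th-lower} the least total number of products for the order $q$ is $\Theta(\log q)$. We do not determine the constant in this last estimate. For large $q$, the Newton iteration uses fewer products in total than \eqref{iteration}, but more rounds.

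\subsection{Outline of this paper}

Section~\ref{sec-related} discusses earlier work. In section~\ref{sec-path} we expand the output of a scheme on inputs supported on a path. Theorems~\ref{th-lower}, \ref{th-upper} and~\ref{th-solves} are proved in sections~\ref{sec-lower}, \ref{sec-upper} and~\ref{sec-solves}. Section~\ref{sec-assumptions} examines the assumptions of the lower bound.

\section{Related works and discussion}\label{sec-related}

\subsection{Refinement by matrix products}

Davies and Smith \cite{DS} update an SVD at order three. Quadratic methods based on matrix products are due to van der Hoeven and Yakoubsohn \cite{HY} and to Ogita and Aishima \cite{OA18,OA20}. Later work lowers the cost of a step, see \cite{UTO,TO}, or treats other decompositions, see \cite{BKS}. The Ogita--Aishima step for the symmetric eigenproblem, as written in \cite[Algorithm~1]{TO}, takes three rounds to double the order. In perturbation theory, the algorithm of \cite{Pymablock} computes the terms of the series one after another, with a number of products per term that is linear in its order. Methods of arbitrary order for the SVD come from \cite{AY}, the starting point of this paper. We are not aware of an earlier lower bound on the number of rounds for these problems, apart from the degree argument.

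If $V_{k-1}$ is replaced by $V_k$, then \eqref{def-X} is the off-diagonal part of the Ogita--Aishima correction \cite{OA18} for $M^*M$. The new ingredients of \eqref{iteration} are the lag and the recurrences for the mixed Gram matrices. That a lag leads to the order $\phi$ is classical, from the secant method and from Moser's inversion-free method, see \cite{Hald}. The test \eqref{test} is linear in the inverse gap. For comparison, the test of \cite[Theorem~1.2]{AY}, which uses a different norm, involves the power $2$ or $4/3$ of the inverse gap.

\subsection{Lower bounds for iterations}

Paterson \cite{Pat} and Kung \cite{Kung} bound the order of a rational iteration through its degree, which at most doubles with each multiplication. Hyafil and Kung \cite{HK} study the parallel evaluation of recurrences. Arguments based on the degree alone cannot give a rate below $2$. Theorem~\ref{th-solves} has the same form as the conjecture of Kung and Traub \cite{KT} on scalar iterations, with solves in place of function evaluations.

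We borrow several tools. Expanding a circuit into its bracketings is standard in algebraic complexity. Rational functions indexed by noncrossing trees appear in the work of Chapoton \cite{Chap}. The Fibonacci tree is described in \cite[\S6.2.1]{Knuth}. The annihilation argument of Lemma~\ref{lem-cauchy} is in the spirit of the slice rank method \cite{Tao}. No result of these works is needed in the proofs.

\section{Schemes on a path}\label{sec-path}

\subsection{The test inputs}

We fix a scheme, a regular matrix and an integer $d$ with $1\leq d<n$. By equivariance we may assume that the matrix is $M=\binom{\Sigma}{0}$, where $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$. A \emph{path} is a tuple $(x_0,\dots,x_d)$ of distinct indices in $\{1,\dots,n\}$. For small $t\in\mathbb R^d$ put
\[
\Delta(t)=\sum_{a=1}^dt_a\big(e_{x_{a-1}}e_{x_a}^T+e_{x_a}e_{x_{a-1}}^T\big),\qquad
\Sigma+\Delta(t)=Q(t)\Lambda(t)Q(t)^T.
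\]
Here $\Lambda$ is diagonal and close to $\Sigma$, and $Q$ is real orthogonal with positive diagonal. Both are unique and analytic in $t$, and $Q(0)=I$. We run the scheme on the input
\[
\xi(t)=\left(\binom{Q\Sigma Q^T}{0},\ \binom I0,\ I,\ \Sigma\right).
\]
This is the image of $\big(M,\binom{Q^T}0,Q^T,\Sigma\big)$ under \eqref{action}, so it is equivalent to an input with the fixed matrix $M$. Its residual is $O(|t|)$. The input $\xi(0)$ does not depend on the path.

Let $\widetilde D=\diag(\delta_1,\dots,\delta_m)$ be a sign matrix and $D$ its leading $n\times n$ block. Then $D\Delta(t)D=\Delta(t')$, where $t'_a=\delta_{x_{a-1}}\delta_{x_a}t_a$. By uniqueness, $Q(t')=DQ(t)D$ and $\Lambda(t')=\Lambda(t)$. Hence $(\widetilde D,D,D)$ maps $\xi(t)$ to $\xi(t')$. Every weight thus takes the same value at $t$ and at $t'$. Every matrix $A$ of the scheme, and also $A=Q$, satisfies
\begin{equation}\label{parity}
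A_{ij}(t')=\delta_i\delta_jA_{ij}(t).
\end{equation}

We write $\equiv$ for equality of Taylor series at $0$ modulo the ideal $(t_1^2,\dots,t_d^2)$. Changing the signs at $x_a,\dots,x_d$ replaces $t_a$ by $-t_a$ and fixes the other variables. Changing the sign at an index outside the path fixes $t$. This has three consequences.
\begin{enumerate}
\item Weights and entries of $\Lambda$ are even in each $t_a$, hence congruent to their values at $0$. In particular $Q\Sigma Q^T\equiv\Sigma+\Delta$.
\item We have $A_{ij}=0$ if exactly one of $i,j$ is on the path.
\item For $a\leq b$, the entries $A_{x_ax_b}$ and $A_{x_bx_a}$ are odd in $t_{a+1},\dots,t_b$ and even in the other variables. So they are congruent to constant multiples of $t_{a+1}\cdots t_b$.
\end{enumerate}
For $a\leq b$ we define the number $A[a,b]$ by $A_{x_ax_b}\equiv A[a,b]\,t_{a+1}\cdots t_b$, and we regard it as a function of the path. Note that $A[a,a]=A_{x_ax_a}(0)$ depends only on $x_a$. The two operations of a scheme become
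\begin{equation}\label{rules}
(C\circ A)[a,b]=C_{x_ax_b}(0)\,A[a,b],\qquad (AA')[a,b]=\sum_{c=a}^bA[a,c]\,A'[c,b].
\end{equation}
Indeed, in $\sum_cA_{x_ax_c}A'_{x_cx_b}$ both factors are odd in $t_a$ if $c<a$, and both are odd in $t_{b+1}$ if $c>b$.

\subsection{The coefficient that must be computed}

\begin{proposition}\label{prop-target}
If the scheme has order $q>d$ at $M$, then for every path $V'[d,d]\neq0$ and
\begin{equation}\label{target}
V'[0,d]=V'[d,d]\prod_{c=0}^{d-1}\frac1{\sigma_{x_d}-\sigma_{x_c}}.
\end{equation}
\end{proposition}

\begin{proof}
On the input $\xi(t)$, the output has residual $O(|t|^q)$. Therefore
\[
Q\Sigma^2Q^TV'-V'\Sigma'^2=O(|t|^q).
\]
The matrix $V'(0)$ is unitary, and it is diagonal by \eqref{parity}. Hence $V'[d,d]\neq0$ and $\Sigma'(0)^2=\Sigma^2$. Put $Z=Q^TV'$. Then $(\sigma_i^2-\Sigma'^2_{jj})Z_{ij}=O(|t|^q)$, so $Z_{ij}=O(|t|^q)$ for $i\neq j$. It follows that
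\[
V'_{x_0x_d}=Q_{x_0x_d}Z_{x_dx_d}+O(|t|^q).
\]
Since $q>d$, comparing the coefficients of $t_1\cdots t_d$ gives $V'[0,d]=Q[0,d]\,V'[d,d]$.

From $(\Sigma+\Delta)Q\equiv Q\Sigma$ we get
\[
\sigma_{x_c}Q[c,d]+Q[c+1,d]=\sigma_{x_d}Q[c,d],\qquad 0\leq c<d.
\]
As $Q[d,d]=1$, this yields \eqref{target}.
\end{proof}

\subsection{The coefficients that can be computed}

Let $a<b$ be integers. A \emph{tree} on $[a,b]$ is a binary tree of intervals with root $[a,b]$. Each node $[c,c']$ of length at least $2$ has two children $[c,c'']$ and $[c'',c']$, where $c''$ is an integer and $c<c''<c'$. The intervals of length $1$ are the leaves. The \emph{level} of a node is its distance to the root.

\begin{definition}
A \emph{term} on $[a,b]$ consists of a tree on $[a,b]$, a set of \emph{marked} nodes, and a function of the form
\[
\prod_{c=a}^bf_c(x_c)\prod_{[c,c']\text{ marked}}f_{cc'}(x_c,x_{c'}),
\]
where the $f_c$ and $f_{cc'}$ are arbitrary. Two points are \emph{joined} if they are the ends of a marked node.
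\end{definition}

Two nodes of a tree are nested or have disjoint interiors. This gives the following property.
\begin{equation}\label{nocross}
\text{A point interior to a node can be joined only through descendants of that node.}
\end{equation}

\begin{proposition}\label{prop-terms}
Let $\Theta=(2L+1)(d+1)$, let $A$ be a combination at round $k$, and let $0\leq a<b\leq d$. Then $A[a,b]$ is a sum of at most $\Theta^{2^k-1}$ terms on $[a,b]$, each with the following properties.
\begin{enumerate}
\item All marked nodes have level at most $k-2$.
\item If $A$ is not of type $(\ts,\ts)$ and the root is marked, then all marked nodes have level at most $k-3$.
\item If $A$ is computed with at most $s$ nested solves, then a chain of marked nodes, ordered by inclusion, has at most $s$ elements.
\end{enumerate}
For a rational scheme, the terms can be chosen so that all their factors are rational functions of the corresponding $\sigma_{x_c}$, independent of $M$ and of the path.
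\end{proposition}

\begin{proof}
We argue by induction on $k$. For a basic matrix $B$ of round $0$, the number $B[a,b]$ is $1$ if $B$ is the first entry of the input or its adjoint and $b=a+1$, and it is $0$ otherwise. So there is at most one term, with no mark.

Let $B$ be a basic matrix of round $k\geq1$. The adjoint of a combination is a combination, so $B=AA'$ with $A,A'$ combinations at round $k-1$. We expand $B[a,b]$ by \eqref{rules}.
\begin{itemize}
\item For $a<c<b$, the product of a term of $A[a,c]$ and a term of $A'[c,b]$ is a term on $[a,b]$ with a new, unmarked root. Levels increase by one, so marked nodes have level at most $k-2$.
\item For $c=a$ or $c=b$, we obtain a term of $A'[a,b]$ or $A[a,b]$ multiplied by a function of one variable. Its marked nodes have level at most $k-3$.
\end{itemize}
Thus $B[a,b]$ is a sum of at most $(d+1)\Theta^{2^k-2}$ terms. They satisfy item 1 and, whatever the type of $B$, item 2. No chain of marked nodes has become longer. These statements hold all the more for basic matrices of earlier rounds.

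Now consider a combination $\sum C_B\circ B$ at round $k$. It has one summand if $k=0$ and at most $2L+1$ in general, which gives the stated number of terms. If $C_B\circ B$ is not a solve, then $C_{x_ax_b}(0)$ is a product of functions of one variable, and the marks are unchanged. If it is a solve, we mark the root, which lengthens a chain by at most one. This happens only in type $(\ts,\ts)$, so item 2 is preserved. Item 1 is preserved if $k\geq2$.

It remains to treat type $(\ts,\ts)$ with $k\leq1$. Here $B$ is the identity, or a product of two combinations at round $0$ of types $(\ts,\beta)$ and $(\beta,\ts)$. These are scalings of $U$, $V$, $I$ or their adjoints, all of which are diagonal on the input $\xi(t)$. So $B[a,b]=0$ and there is no term at all.

For a rational scheme, we mark the root at every entrywise product of type $(\ts,\ts)$, except when $\chi$ is a product of two rational functions of one variable. The same induction then gives rational factors, and shows that $A[a,a]$ is a rational function of $\sigma_{x_a}$.
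\end{proof}

\section{Proof of Theorem \ref{th-lower}}\label{sec-lower}

\subsection{Hidden points}

Fix a tree $\mathcal D$ on $[0,d]$, called the \emph{dissection}. It is unrelated to the trees of the terms. Each point $c$ with $0<c<d$ splits exactly one node of $\mathcal D$. Let $N(c)$ be the set of interior points of that node other than $c$. Put also $N(0)=\{1,\dots,d-1\}$. If $c'\in N(c)$, then $N(c')$ is a proper subset of $N(c)$. So, for an integer $S\geq1$, we can define recursively
\begin{equation}\label{def-nc}
n_c=1+S\prod_{c'\in N(c)}n_{c'},\qquad 0\leq c<d.
\end{equation}

\begin{definition}
A point $c<d$ is \emph{hidden} in a term if it is joined to no point outside $N(c)$.
\end{definition}

In the \emph{Fibonacci dissection} of $[0,F_r]$, each node of length $F_k$ with $k\geq3$ is split into a left part of length $F_{k-1}$ and a right part of length $F_{k-2}$.

\subsection{Proof}

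Let $d=F_r$ and take the Fibonacci dissection. The output $V'$ has type $(\tv,\ts)$. By Proposition~\ref{prop-terms}, $V'[0,d]$ is a sum of at most $S=\Theta^{2^r-1}$ terms.

Each of these terms has a hidden point. If its root is not marked, then $0$ is not joined to $d$, so $0$ is hidden. If its root is marked, then all marked nodes have level at most $r-3$. In particular $r\geq3$, and Lemma~\ref{lem-fib} below provides a hidden point.

\emph{Case 1.} Suppose $q>d$. Then \eqref{target} holds for all paths. This contradicts Lemma~\ref{lem-cauchy} below as soon as $n\geq2\sum_cn_c$, so it remains to bound the $n_c$.

Let $\pi_k$ be the product of the $n_c$ over the interior points of a node of length $F_k$ of the dissection. Then $\pi_1=\pi_2=1$, and \eqref{def-nc} gives
\[
\pi_k\leq(S+1)(\pi_{k-1}\pi_{k-2})^2,\qquad k\geq3.
\]
By induction, $\pi_k\leq(S+1)^{3^{k-2}-1}$ for $k\geq2$. Hence $n_c\leq n_0\leq(S+1)^{3^{r-2}}$ for all $c$. Since $S+1\leq\Theta^{2^r}$ and $2d\leq\Theta$, we obtain
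\[
2\sum_{c<d}n_c\leq\Theta^{1+2^r3^{r-2}}\leq\Theta^{6^r}\leq n.
\]

\emph{Case 2.} We have $V'[d,d]=\psi(\sigma_{x_d})$ for a rational function $\psi$. If $\psi=0$, Proposition~\ref{prop-target} already excludes $q>d$. Otherwise, the difference between the two sides of \eqref{target} is a rational function $R$ of $\sigma_{x_0},\dots,\sigma_{x_d}$.

Suppose that $R$ vanishes identically. Choose $2\sum_cn_c$ distinct real numbers, generic enough that $\psi$ is nonzero at each of them and that all factors of the terms are defined. For these numbers, the identity $R=0$ contradicts Lemma~\ref{lem-cauchy}. So $R\neq0$.

Since $n>d$, we may use the path $(1,\dots,d+1)$. By Proposition~\ref{prop-target}, an order $q>d$ forces $R(\sigma_1,\dots,\sigma_{d+1})=0$. The numerator of $R$ is the required polynomial. \qed

\subsection{Technical lemmas}

The first lemma is the source of the Fibonacci numbers.

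\begin{lemma}\label{lem-fib}
Let $k\geq3$ and let $[a,b]$ be a node of length $F_k$ of the Fibonacci dissection. If all marked nodes of a term on $[a,b]$ have level at most $k-3$, then some interior point of $[a,b]$ is hidden in this term.
\end{lemma}

\begin{proof}
Let $c=a+F_{k-1}$. If $k=3$, only the root can be marked, so $c$ is joined to nothing. Let $k\geq4$ and proceed by induction. The word ``node'' now refers to the tree of the term. There are three cases.

Suppose first that $[a,c]$ is a node. Its level is at least $1$. In the subtree rooted at $[a,c]$, marked nodes therefore have level at most $(k-1)-3$. By induction, an interior point of $[a,c]$ is hidden in this subtree. By \eqref{nocross} it is hidden in the whole term.

Suppose next that $[a,c]$ is not a node and that $[c,b]$ is not a marked node. Then $c$ is joined neither to $a$ nor to $b$, so $c$ is hidden.

Suppose finally that $[a,c]$ is not a node and that $[c,b]$ is a marked node. Then $[c,b]$ is not a child of the root, since its sibling would be $[a,c]$. Its level is thus at least $2$, which forces $k\geq5$. In the subtree rooted at $[c,b]$, marked nodes have level at most $(k-2)-3$. As $[c,b]$ has length $F_{k-2}$, we conclude by induction and \eqref{nocross}.
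\end{proof}

The second lemma excludes cancellations between terms. It holds for any dissection.

\begin{lemma}\label{lem-cauchy}
Let $\sigma_1,\dots,\sigma_n$ be distinct numbers, with $n\geq2\sum_{c<d}n_c$ and $n_c$ as in \eqref{def-nc}. Let $h$ be a nowhere vanishing function on $\{1,\dots,n\}$. Then the function of the path
\[
h(x_d)\prod_{c=0}^{d-1}\frac1{\sigma_{x_d}-\sigma_{x_c}}
\]
is not a sum of at most $S$ terms on $[0,d]$ each of which has a hidden point.
\end{lemma}

\begin{proof}
Suppose that it is such a sum, and assign each term to one of its hidden points. Choose disjoint sets $J_0,\dots,J_{d-1}\subset\{1,\dots,n\}$ with $\#J_c=n_c$.

Fix $c$ and a term assigned to $c$. The product of the factors of this term that contain $x_c$ depends only on $x_c$ and on the $x_{c'}$ with $c'\in N(c)$. Each choice of these $x_{c'}\in J_{c'}$ turns it into a function of $x_c\in J_c$. Over all terms assigned to $c$, we obtain at most
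\[
S\prod_{c'\in N(c)}n_{c'}=n_c-1
\]
functions on $J_c$. So there is a nonzero $\beta_c:J_c\to\C$ such that $\sum_{x\in J_c}\beta_c(x)f(x)=0$ for each of these functions $f$.

The rational function
\[
R_c(\zeta)=\sum_{x\in J_c}\frac{\beta_c(x)}{\zeta-\sigma_x}
\]
is nonzero, because the $\sigma_x$ are distinct. It has at most $n_c-1$ zeros. Since $n>\sum_c(2n_c-1)$, there is an index $x_d$ outside all the $J_c$ with $R_c(\sigma_{x_d})\neq0$ for all $c$.

Multiply the assumed identity by $\prod_{c<d}\beta_c(x_c)$ and sum over $J_0\times\dots\times J_{d-1}$. Each term contributes $0$, as one sees by summing first over the variable of the point to which it is assigned. The other side gives $h(x_d)\prod_cR_c(\sigma_{x_d})\neq0$. This is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{th-upper}}\label{sec-upper}

\subsection{Notations}

Let $\rho=\eta g$ and $\gamma=g-2\rho$. Consider the Hermitian matrix $\left(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right)$. The vector $\binom{Ue_j}{Ve_j}$ has norm at least $1$, and its residual for the value $\tau_j$ is at most $\rho$. So each interval $[\tau_j-\rho,\tau_j+\rho]$ contains an eigenvalue. These $n$ intervals are disjoint and lie in $(0,\infty)$. Therefore $M$ is regular and
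\begin{equation}\label{gaps}
|\sigma_j-\tau_j|\leq\rho,\qquad \sigma_j\geq\gamma,\qquad|\sigma_i-\sigma_j|\geq\gamma\quad(i\neq j).
\end{equation}

Fix an SVD $(U_\infty,V_\infty,\Sigma_\infty)$ of $M$, and put
\[
\lambda_j=\sigma_j^2,\qquad w_{ij}=1+\frac{|\sigma_i-\sigma_j|}\gamma,\qquad |A|_w=\|w\circ A\|.
\]
The array $w$ is symmetric and $w_{ij}\leq w_{il}w_{lj}$. Hence $|A^*|_w=|A|_w$ and $|AB|_w\leq|A|_w|B|_w$. From \eqref{gaps} we have $\sigma_l+\sigma_j\leq(\sigma_i+\sigma_j)w_{li}$, and $w_{ij}\leq2|\sigma_i-\sigma_j|/\gamma$ for $i\neq j$. This gives
\begin{align}
|\lambda_l-\lambda_j|&\leq\gamma(\sigma_i+\sigma_j)w_{li}w_{lj}&&\text{for all }i,j,l,\label{w-upper}\\
|\lambda_i-\lambda_j|&\geq\tfrac12\gamma(\sigma_i+\sigma_j)w_{ij}\geq\gamma(\sigma_i+\sigma_j)&&\text{for }i\neq j.\label{w-lower}
\end{align}

We say that an $n\times n$ matrix has \emph{error at most $z$} if it equals $V_\infty(I+Z)D$, where $D$ is an invertible diagonal matrix, $Z$ has zero diagonal, and $|Z|_w\leq z$. If $V_k$ has this form, then $\mu_j$ is a Rayleigh quotient of $M^*M$. By \eqref{w-upper} with $i=j$,
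\begin{equation}\label{rayleigh}
|\mu_j-\lambda_j|\leq\sum_l|\lambda_l-\lambda_j|\,|Z_{lj}|^2\leq2\gamma\sigma_jz^2.
\end{equation}

\subsection{Proof}

Put $z_k=\frac14(10\eta)^{F_{k+2}}$ for $k\geq-1$. This sequence is nonincreasing, and
\[
z_{-1}=z_0=2.5\,\eta\leq\tfrac1{10},\qquad z_{k+1}=4z_kz_{k-1}.
\]
By Lemmas~\ref{lem-start} and~\ref{lem-step} below, the iteration is well defined and $V_k$ has error at most $z_k$.

Write $V_k=V_\infty(I+Z)D$. Then
\[
W_k=U_\infty(I+\Sigma_\infty Z\Sigma_\infty^{-1})\Sigma_\infty D.
\]
Since $\sigma_i/\sigma_j\leq w_{ij}$, both $Z$ and $\Sigma_\infty Z\Sigma_\infty^{-1}$ have Frobenius norm at most $z_k$. If a vector $v$ is orthogonal to $e_j$, the normalization of $e_j+v$ lies within $\|v\|$ of $e_j$. Let $\Phi$ be the diagonal matrix of the phases of $D$. The bounds on $\widehat U_k$ and $\widehat V_k$ follow, with $U_\star=U_\infty\Phi$ and $V_\star=V_\infty\Phi$. By \eqref{rayleigh}, $|\sqrt{\mu_j}-\sigma_j|\leq2\gamma z_k^2$, which is the bound on $\widehat\Sigma_k$.

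Finally, let $(U,V,\Sigma)$ be close to an SVD of a regular matrix, with residual $\varepsilon$. Divide the columns of $U$ and $V$ by the column norms of $V$. This does not change the output, and afterwards $\eta=O(\varepsilon)$. So the output for $k=r-2$ has residual $O(\varepsilon^{F_r})$. \qed

\subsection{Technical lemmas}

\begin{lemma}\label{lem-start}
Under the assumptions of Theorem~\ref{th-upper}, $V$ has error at most $2.5\,\eta$.
\end{lemma}

\begin{proof}
Let $A=U_\infty^*U$ and $B=V_\infty^*V$. The matrices
\[
R=\Sigma_\infty B-A\Sigma=U_\infty^*(MV-U\Sigma),\qquad R'=\Sigma_\infty A-B\Sigma=V_\infty^*(M^*U-V\Sigma)
\]
satisfy $\|R\|+\|R'\|\leq\rho$ and $(\sigma_i^2-\tau_j^2)B_{ij}=\sigma_iR_{ij}+\tau_jR'_{ij}$. Hence
\[
|\sigma_i-\tau_j|\,|B_{ij}|\leq|R_{ij}|+|R'_{ij}|.
\]
For $i\neq j$, \eqref{gaps} gives $|\sigma_i-\tau_j|\geq(1-\rho/\gamma)|\sigma_i-\sigma_j|\geq\frac12(\gamma-\rho)w_{ij}$. So the off-diagonal part $B'$ of $B$ satisfies
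\[
|B'|_w\leq\frac{2\rho}{\gamma-\rho}=\frac{2\eta}{1-3\eta}\leq2.28\,\eta<0.1.
\]
The columns of $B$ are unit vectors, so $|B_{jj}|\geq0.99$. Dividing each column by $B_{jj}$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem-step}
Suppose that \eqref{invariants} holds, and that $V_{k-1}$ and $V_k$ have errors at most $y$ and $z$, where $z\leq y\leq1/10$. Then $X_k$ is well defined and $V_{k+1}$ has error at most $4yz$.
\end{lemma}

\begin{proof}
Replacing $V_{k-1},V_k$ by $V_{k-1}D',V_kD$, with $D',D$ invertible and diagonal, replaces $X_k$ by $D'^{-1}X_kD$ and $V_{k+1}$ by $V_{k+1}D$. So we may assume that $V_{k-1}=V_\infty(I+Y)$ and $V_k=V_\infty(I+Z)$, where $Y,Z$ have zero diagonals, $|Y|_w\leq y$ and $|Z|_w\leq z$. Then $1\leq\nu_i\leq1+y^2$.

Let $i\neq j$. By \eqref{rayleigh} and \eqref{w-lower}, $|\mu_i-\lambda_i|+|\mu_j-\lambda_j|\leq2z^2|\lambda_i-\lambda_j|$. Hence
\begin{equation}\label{denominator}
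|\mu_j-\mu_i|\geq0.98\,|\lambda_j-\lambda_i|,\qquad
\frac{|\mu_i-\lambda_i|+|\mu_j-\lambda_j|}{|\mu_j-\mu_i|}\leq2.05\,z^2.
\end{equation}
In particular $X_k$ is well defined. By \eqref{invariants}, the numerator of \eqref{def-X} is the entry $(i,j)$ of $(I+Y)^*(\Sigma_\infty^2-\mu_jI)(I+Z)$. This entry equals
\[
(\lambda_i-\mu_j)Z_{ij}+(\lambda_j-\mu_j)(Y^*+Y^*Z)_{ij}+\sum_l\overline{Y_{li}}(\lambda_l-\lambda_j)Z_{lj}.
\]
So the matrix $T=X_k+Z$ has zero diagonal and off-diagonal entries
\[
T_{ij}=\left(1-\frac1{\nu_i}+\frac{\lambda_i-\mu_i}{\nu_i(\mu_j-\mu_i)}\right)Z_{ij}
+\frac{\lambda_j-\mu_j}{\nu_i(\mu_j-\mu_i)}(Y^*+Y^*Z)_{ij}
+\sum_l\frac{\overline{Y_{li}}(\lambda_l-\lambda_j)Z_{lj}}{\nu_i(\mu_j-\mu_i)}.
\]
We bound the three parts in the norm $|\cdot|_w$. By \eqref{denominator}, the first is at most $(y^2+2.05z^2)z\leq0.305\,yz$, and the second is at most $2.05z^2y(1+z)\leq0.226\,yz$. For the third, \eqref{w-upper}, \eqref{w-lower} and \eqref{denominator} give
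\[
\frac{w_{ij}|\lambda_l-\lambda_j|}{|\mu_j-\mu_i|}\leq\frac2{0.98}\,w_{li}w_{lj},
\]
so it is at most $2.042\,yz$. Altogether $|T|_w\leq2.58\,yz$.

Now $V_{k+1}=V_\infty\big(I+Z+(I+Y)(T-Z)\big)=V_\infty(I+N)$, where $N=T+YT-YZ$. We have
\[
|N|_w\leq(1.1\times2.58+1)\,yz\leq3.84\,yz\leq0.0384.
\]
Dividing column $j$ by $1+N_{jj}$ shows that $V_{k+1}$ has error at most $3.84\,yz/0.9616\leq4yz$.
\end{proof}

\section{Proof of Theorem \ref{th-solves}}\label{sec-solves}

Let $d=2^s$, and take the dissection of $[0,d]$ that splits each node at its midpoint. After deleting empty rounds, the scheme has at most $L$ rounds. By Proposition~\ref{prop-terms}, $V'[0,d]$ is a sum of at most $S=\Theta^{2^L-1}$ terms, in which every chain of marked nodes has at most $s$ elements.

Suppose that one of these terms has no hidden point. Since $0$ is not hidden, the root is marked. Let $[a,b]$ be a node of the dissection, of length at least $2$, that is also a marked node of the term. Its midpoint $c$ is joined to a point outside $N(c)$. By \eqref{nocross} this point is $a$ or $b$, so one half of $[a,b]$ is a marked node. Repeating the argument gives a chain of $s+1$ marked nodes, of lengths $2^s,2^{s-1},\dots,1$. This is impossible.

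So every term has a hidden point. Put $n(L,s)=2\sum_cn_c$. For $n\geq n(L,s)$, Proposition~\ref{prop-target} and Lemma~\ref{lem-cauchy} show that the order is at most $2^s$.

Conversely, consider the Newton iteration, in which each step is \eqref{def-X} and the left half of \eqref{iteration}, with $V_{k-1},W_{k-1}$ replaced by $V_k,W_k$. The matrices $G_k=V_k^*V_k$ and $\Gamma_k=W_k^*W_k$ are computed afresh. Then $s$ steps take $4s+1$ products and $s$ nested solves. Lemma~\ref{lem-step} with $y=z$ shows that they have order $2^s$. \qed

\section{On the assumptions of the lower bound}\label{sec-assumptions}

\subsection{The number of products must be limited}

With a number of products proportional to $n$, the rate $2$ per round is possible. For each $j$, let $C_j$ be the diagonal matrix with entries $(\sigma_j^2-\sigma_i^2)^{-1}$ for $i\neq j$ and $0$ for $i=j$. The exact singular values are weights, so
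\[
B_j=I+(VC_jV^*)(M^*M-\sigma_j^2I)
\]
is available after two rounds. This matrix fixes the $j$-th right singular vector $v_j$. It is within $O(\varepsilon)$ of the orthogonal projector on $v_j$, so it induces a map of norm $O(\varepsilon)$ on $\C^n/\C v_j$. Hence $B_j^{2^k}Ve_j$ is within $O(\varepsilon^{2^k+1})$ of the line $\C v_j$.

We form these vectors by repeated squaring, multiply them by $M$, and normalize. This is a scheme with $r=k+4$ rounds and $O(nr)$ products. Its order $2^{r-4}+1$ exceeds $F_r$ for $r\geq10$. So case 1 of Theorem~\ref{th-lower} is false without a condition relating $L$ and $n$. We do not know the least number of products, as a function of $n$, that allows an order larger than $F_r$.

\subsection{The role of the symmetries}

Invariance under unitary changes of coordinates only affects the index of the Fibonacci number. Let $m=n$ and allow arbitrary arrays of weights in all types. Ask only that the weights be invariant when $M,U,V$ are conjugated by the same sign matrix, and measure the order on the inputs $\xi(t)$. Then \eqref{rules} and Proposition~\ref{prop-target} still hold. In Proposition~\ref{prop-terms}, marked nodes now have level at most $k$. Lemmas~\ref{lem-fib} and~\ref{lem-cauchy}, with $d=F_{r+3}$, show that the order is at most $F_{r+3}$ when $n$ is large in terms of $L$ and $r$. The rate per round is still at most $\phi$.

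On the other hand, the proof makes essential use of the sign invariance and of the smoothness of the weights. We claim no lower bound for algorithms outside this framework, such as general arithmetic circuits on the entries of the matrices.

\begin{thebibliography}{99}

\bibitem{Pymablock} I. Araya Day, S. Miles, H. K. Kerstens, D. Varjas and A. R. Akhmerov, \emph{Pymablock: an algorithm and a package for quasi-degenerate perturbation theory}, arXiv:2404.03728, 2024.

\bibitem{AY} D. Armentano and J.-C. Yakoubsohn, \emph{High order numerical methods to approximate the singular value decomposition}, arXiv:2309.06201, 2023.

\bibitem{BKS} Z. Bujanovi\'c, D. Kressner and C. Schr\"oder, \emph{Iterative refinement of Schur decompositions}, arXiv:2203.10879, 2022.

\bibitem{Chap} F. Chapoton, \emph{The anticyclic operad of moulds}, Int. Math. Res. Not., 2007.

\bibitem{DS} P. I. Davies and M. I. Smith, \emph{Updating the singular value decomposition}, J. Comput. Appl. Math., 170 (2004), pp. 145--167.

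\bibitem{Hald} O. H. Hald, \emph{On a Newton--Moser type method}, Numer. Math., 23 (1975), pp. 411--426.

\bibitem{HY} J. van der Hoeven and J.-C. Yakoubsohn, \emph{Certified singular value decomposition}, preprint, HAL, 2018.

\bibitem{HK} L. Hyafil and H. T. Kung, \emph{Bounds on the speed-up of parallel evaluation of recurrences}, technical report, Carnegie-Mellon University, 1975.

\bibitem{Knuth} D. E. Knuth, \emph{The Art of Computer Programming, Vol. 3: Sorting and Searching}, 2nd ed., Addison-Wesley, 1998.

\bibitem{Kung} H. T. Kung, \emph{A bound on the multiplicative efficiency of iteration}, J. Comput. System Sci., 7 (1973), pp. 334--342.

\bibitem{KT} H. T. Kung and J. F. Traub, \emph{Optimal order of one-point and multipoint iteration}, J. ACM, 21 (1974), pp. 643--651.

\bibitem{OA18} T. Ogita and K. Aishima, \emph{Iterative refinement for symmetric eigenvalue decomposition}, Jpn. J. Ind. Appl. Math., 35 (2018), pp. 1007--1035.

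\bibitem{OA20} T. Ogita and K. Aishima, \emph{Iterative refinement for singular value decomposition based on matrix multiplication}, J. Comput. Appl. Math., 369 (2020), 112512.

\bibitem{Pat} M. S. Paterson, \emph{Efficient iterations for algebraic numbers}, in Complexity of Computer Computations, Plenum, 1972, pp. 41--52.

\bibitem{Tao} T. Tao, \emph{A symmetric formulation of the Croot--Lev--Pach--Ellenberg--Gijswijt capset bound}, blog post, 2016.

\bibitem{TO} T. Terao and K. Ozaki, \emph{Forward error-oriented iterative refinement for eigenvectors of a real symmetric matrix}, arXiv:2602.19090, 2026.

\bibitem{UTO} Y. Uchino, T. Terao and K. Ozaki, \emph{Acceleration of iterative refinement for singular value decomposition}, Numer. Algorithms, 95 (2024), pp. 979--1009.

\end{thebibliography}
\end{document}
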